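\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\IoU}{\mathrm{IoU}}
\newcommand{\mIoU}{\mathrm{mIoU}}

\title{Minimax Mean IoU as a Function of the Label Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean Intersection-over-Union (mIoU) is the standard score in semantic segmentation. We study how well it can be learned from $n$ independent images with arbitrary resolution and arbitrarily dependent pixels.

Given lower bounds $\pi_k$ on $K$ class frequencies, we show that a frequency-weighted Natarajan dimension determines the noise-free minimax loss of any hypothesis class, up to a factor $O(\log(2K)\log(1/\pi_{\min}))$ independent of $n$. We assume $\sum_k\pi_k\le1/2$, $n\pi_{\min}\gtrsim\log n$, and one unambiguous pixel per label. For softmax heads on features of dimension at least six, the gap is a constant, and the capacity of all heads is charged to the rarest classes.

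Once the distribution of mask sizes is taken into account, pixel frequency drops out. Without noise, a class of VC dimension $d$ loses at most a constant times the share of its area held by the top $d/n$ fraction of images. Noise adds one explicit term. That rate is attained from one click and one area per class and image, provided that the unlabeled evaluation images are available. For population mIoU, both rates are optimal up to constants for every size distribution whose foreground covers at most half of each image. This holds for every binary model with $d\ge4$, and for multi-class models whose classes can be shattered jointly.
\end{abstract}

\section{Introduction}

Semantic segmentation assigns a label to each pixel of an image. Its quality is usually reported by mIoU, which pools the pixels of a dataset and gives every class the same importance. A class that covers a thousandth of the pixels counts as much as one that covers half of them. The generalization of mIoU should therefore depend on the label distribution.

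Yu et al.~\cite{yu} studied this dependence in a realistic sampling model, where images are independent and the pixels of an image are not. They bounded the population mIoU from below and derived class-dependent margins from the bound. Their error term for a rare class of pixel frequency $p_k$ is informative only with $n\gtrsim p_k^{-2}$ images, and it charges one common complexity to every class. This leaves the underlying question open: \emph{for a given model and label distribution, what mIoU can the best learning method guarantee?}

Two matters make the question difficult. The classes share one model, so it is unclear how much of its capacity each class has to pay for. Moreover, a class may have few pixels because it seldom appears or because its objects are small, and pixel counts cannot tell these cases apart.

In this paper we address both, with three contributions. (1) We define a combinatorial quantity that characterizes the noise-free minimax mIoU of a hypothesis class under frequency constraints, up to logarithms of $K$ and $1/\pi_{\min}$, under the mild conditions of Theorem~\ref{th:dim}. For softmax heads we find the exact order. (2) We give rates in terms of the Lorenz curves of the mask sizes, with no logarithmic factor and no dependence on resolution or pixel frequency. The noisy case uses unlabeled evaluation images. Matching lower bounds hold when the foreground covers at most half of each image and the classes can be shattered jointly. (3) We show that a pixel classifier trained on the labeled images alone cannot attain these rates in general, whatever its loss function or margins.

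Section~2 reviews related work. Section~3 describes the method and states the results. Section~4 works out examples, and Section~5 concludes. All proofs are in the appendix.

\section{Related work}

\subsection{Learning objectives and generalization under imbalance}

Surrogates such as Lov\'asz-softmax \cite{berman} target the empirical IoU. Consistent algorithms for many non-decomposable metrics are given in \cite{nara,mz}. Uneven margins are analyzed in \cite{cao,cortes}, and bounds governed by the number of minority examples in \cite{agh}. These statistical analyses concern independent examples. Young \cite{young} bounds the error of learning from spatially dependent pixels. Our sampling model is that of \cite{yu}, which makes no assumption on the dependence.

\subsection{Combinatorial dimensions and weak supervision}

The Natarajan dimension \cite{nat} and the graph dimension agree up to $O(\log K)$ \cite{bchl}. Lemma~\ref{lem:point} strengthens this comparison by preserving a prescribed label at every point, which is essential when labels have different costs. Learnability for accuracy is characterized by the DS dimension \cite{ds,bruk}, and cost-sensitive learnability is studied in \cite{bress}. These dimensions do not involve the label distribution.

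We use one-inclusion prediction \cite{hlw}. Lemma~\ref{lem:block} combines the polynomial proof of Sauer's lemma \cite{smol} with the dimension count of Pabbaraju \cite{pab}. Related length-independent bounds appear in chain-of-thought learning \cite{hmm,li}, and we do not claim that lemma as new. By contrast, learning from bag labels can cost a logarithm of the bag size \cite{st}.

Estimating an F-type score from recall and the predicted positive rate is an idea from positive--unlabeled learning \cite{ll}. Learning sets from one positive sample per input is studied in \cite{cmms}, and point annotation for segmentation in \cite{bear}.

\section{Method}

\subsection{Problem setup and notations}

A \emph{pixel} $z\in\mathcal Z$ stands for everything that the model sees at one location. An \emph{image} is a finite list of pixels, of any length, with positive weights that sum to one. The \emph{area} of a part of the list is its total weight. A \emph{mask} gives each entry a label in $\{0,1,\dots,K\}$. Label $0$ is an unscored background. It may always be predicted, but it need not occur in the data.

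The learner receives $n\ge2$ i.i.d.\ pairs of images and masks. It returns a \emph{segmenter}, which is a possibly randomized map from images to masks. Let $A_k$ be the true area of class $k$ in a random image, and let $p_k=\E A_k>0$. Write $TP_k$, $FP_k$ and $FN_k$ for the expected areas of true positives, false positives and false negatives on a fresh image. Then
\[
\IoU_k=\frac{TP_k}{TP_k+FP_k+FN_k},\qquad \mIoU=\frac1K\sum_{k=1}^K\IoU_k .
\]
In particular,
\begin{equation}\label{eq:lin}
1-\IoU_k\le (FP_k+FN_k)/p_k .
\end{equation}

The model is a class $\cH$ of pixel classifiers $h:\mathcal Z\to\{0,\dots,K\}$. A distribution is \emph{realizable} if some $h\in\cH$ produces the true mask almost surely. Let $d_k$ be the maximum of $1$ and the VC dimension of $\{h^{-1}(k):h\in\cH\}$. The letters $c,C,C_0$ denote positive universal constants. We assume the usual measurability conditions.

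\subsection{Method overview}

\textbf{Sharing capacity between classes.} A \emph{cube} of $\cH$ is a finite list of pixels $z_j$ with label pairs $\{a_j,b_j\}$, $a_j\ne b_j$, such that every choice of one label from each pair is realized by some $h\in\cH$. The largest size of a cube is the Natarajan dimension. We view the pairs as the edges of a multigraph on the labels, and let $\deg_k$ be the degree of label $k$.

For frequencies $\pi_1,\dots,\pi_K>0$, put $n_k=n\pi_k$. This is the amount of class $k$ measured in whole images. Define
\begin{equation}\label{eq:dim}
\fD=\max_{\text{cubes of }\cH}\ \frac1K\sum_{k=1}^K\min\Big\{1,\frac{\deg_k}{n_k}\Big\}.
\end{equation}
A single cube has to serve all classes, so $\fD$ records which classes can be difficult simultaneously.

\textbf{Small objects and rare objects.} Let $q_k$ be the non-increasing quantile function of $A_k$. After enlarging the probability space, $A_k=q_k(U_k)$ with $U_k$ uniform on $(0,1)$. For $0\le u\le1$ define
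\begin{equation}\label{eq:lor}
\Lambda_k(u)=\frac1{p_k}\int_0^uq_k,\qquad
\Psi_k(u)=\Lambda_k(u)+\frac1{p_k}\Big(u\int_u^1q_k^2\Big)^{1/2},
\end{equation}
and set both to $1$ for $u>1$. The concave function $\Lambda_k$ is the upper Lorenz curve. It gives the share of the class held by the fraction $u$ of images with the largest masks. The function $\Psi_k$ has the form of Holmstedt's formula for interpolation between $L^1$ and $L^2$ \cite{holm}. Neither function changes when all objects shrink by a common factor.

\subsection{Theoretical results}

An \emph{anchor} for a label is a pixel to which every $h\in\cH$ gives that label. Anchors ensure that frequency constraints can be met. They can be adjoined to any class without changing $\fD$. Let
\[
R_n(\cH,\pi)=\inf_{\text{learners}}\ \sup\ \E[1-\mIoU],
\]
where the supremum is over realizable distributions with $p_k\ge\pi_k$ for all $k$.

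\begin{theorem}\label{th:dim}
Suppose that each of the labels $1,\dots,K$ has an anchor, and so does $0$ if $\cH$ uses it. Let $\sum_k\pi_k\le1/2$ and $n\pi_{\min}\ge C_0\log n$. Then
\[
\frac{\fD}{192}\le R_n(\cH,\pi)\le C\log(2K)\,\min\Big\{K,\log\frac1{\pi_{\min}}\Big\}\,\fD .
\]
The learner in the upper bound does not need to know $\pi$.
\end{theorem}

The gap is constant for fixed $K$, however severe the imbalance. It is $O(\log^2(2K))$ when $1/\pi_{\min}$ is polynomial in $K$. For the usual last layer of a segmentation network it can be closed.

\begin{corollary}\label{cor}
Let $\cH$ consist of the classifiers $z\mapsto\arg\max_{0\le k\le K}\langle w_k,z\rangle$ on $\mathbb R^d$, $d\ge6$, with ties given to the smallest label and with anchors adjoined. Under the conditions on $\pi$ in Theorem~\ref{th:dim},
\[
R_n(\cH,\pi)\asymp\fD\asymp\Phi:=\max\Big\{\frac1K\sum_k\frac{e_k}{n_k}:\ 0\le e_k\le n_k,\ \sum_ke_k\le dK\Big\},
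\]
with universal constants.
\end{corollary}

The maximum spends the budget $dK$ on the classes in order of increasing frequency. A rare class thus pays for the heads of the other classes as well as for its own.

The hard distributions in Theorem~\ref{th:dim} let one class fill an entire image. The next results describe the rates when the mask sizes are prescribed. For $m\ge n$, let $\IoU^{(m)}_k$ and $\mIoU^{(m)}$ be the scores pooled over $m$ fresh evaluation images, with $0/0=1$. The case $m=\infty$ means the population scores, with the law of the unlabeled images known to the learner.

\begin{theorem}\label{th:up}
Suppose that all $d_k$ are finite.

(i) There is a learner that knows only $\cH$ and the ordering of the $p_k$, and satisfies on every realizable distribution
\[
\E[1-\mIoU]\le\frac6K\sum_k\Lambda_k(d_k/n).
\]

(ii) For every distribution, every $n\le m\le\infty$ and every $k$, the estimate of Algorithm~\ref{alg} satisfies
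\[
\E\sup_{h\in\cH}\big|\widehat{\IoU}_k(h)-\IoU_k^{(m)}(h)\big|\le C\Psi_k(d_k/n).
\]
Consequently, if $\hat h\in\cH$ maximizes $\frac1K\sum_k\widehat{\IoU}_k$ to within $1/n$, then
\[
\E\Big[\sup_{h\in\cH}\mIoU^{(m)}(h)-\mIoU^{(m)}(\hat h)\Big]\le\frac CK\sum_k\Psi_k(d_k/n).
\]
\end{theorem}

\begin{theorem}\label{th:low}
Suppose that one cube of $\cH$ has, for each $k\ge1$, at least $e_k\ge4$ pixels with label pair $\{0,k\}$, where $e_k$ is an integer. Fix any joint law of $(A_1,\dots,A_K)$ with $\sum_kA_k\le1/2$ and all $p_k>0$. Consider any learner, even one that is given full masks and the law of the unlabeled images. Among the distributions with this law of areas, there is a realizable one with
\[
\E[1-\mIoU]\ge\frac cK\sum_k\Lambda_k(e_k/n),
\]
and there is one with
\[
\sup_{h\in\cH}\mIoU(h)-\E[\mIoU]\ge\frac cK\sum_k\Psi_k(e_k/n).
\]
\end{theorem}

\textbf{Remark.} For $K=1$ we may take $e_1=d_1$. Theorems~\ref{th:up} and~\ref{th:low} then give the exact order for every class with $4\le d_1<\infty$ and every law of areas on $[0,1/2]$ with positive mean. In the noisy case the match is at $m=\infty$. For $K>1$ the same holds whenever one cube has $e_k\ge cd_k$ for all $k$. This is what we mean by joint shattering.

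\subsection{An implementation with one click per class}

The union of a prediction and a mask has area
\[
\text{true area}+\text{predicted area}-\text{true positives}.
\]
The predicted area can be measured on the evaluation images without labels. Only the true area and the true positives have to be estimated, and in each image both are at most $A_k$. Algorithm~\ref{alg} is built on this observation.

\begin{algorithm}
\caption{IoU estimate for class $k$}\label{alg}
\textbf{Input}: For each training image $i$, the area $A_{ik}$ and, if $A_{ik}>0$, a pixel $Z_{ik}$ of class $k$ drawn in proportion to its weight. The unlabeled evaluation images. A classifier $h$.\\
\textbf{Output}: $\widehat{\IoU}_k(h)$.
\begin{algorithmic}[1]
\State $\hat p=\frac1n\sum_iA_{ik}$ and $\hat T=\frac1n\sum_iA_{ik}\I(h(Z_{ik})=k)$;
\State $B=$ mean area that $h$ assigns to class $k$ in the evaluation images;
\State $t=\min\{\hat T,B\}$ and $\widehat{\IoU}_k(h)=t/(\hat p+B-t)$.
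\end{algorithmic}
\end{algorithm}

Where Theorem~\ref{th:low} matches Theorem~\ref{th:up}(ii), full masks improve the noisy minimax rate over this annotation by at most a constant factor.

\subsection{Complexity analysis}

The learner of Corollary~\ref{cor} solves one convex quadratic program. For finite $m$, Algorithm~\ref{alg} evaluates $h$ on the clicks and on the evaluation images, but we do not claim that its output can be maximized efficiently. The learners of Theorems~\ref{th:dim} and~\ref{th:up}(i) enumerate labelings, so those results are statistical.

\subsection{Discussions}

The learners of Theorem~\ref{th:up} look at whole images at test time. Some step beyond ordinary training is necessary.

\begin{proposition}\label{prop}
There is a class with $K=1$ and VC dimension $1$ that has the following property. Let $0<p\le1/(2n)$. For every learner that maps the $n$ labeled images to a pixel classifier $g:\mathcal Z\to\{0,1\}$, there is a realizable distribution with $A_1\equiv p$ on which $\E[1-\IoU_1]\ge1/12$.
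\end{proposition}

On the same distributions, Theorem~\ref{th:up}(i) gives $6/n$. The proposition covers every loss, weighting and choice of margins, and $g$ need not belong to the class. It uses pixels whose descriptors do not reveal the whole image.

Several questions remain open. We do not know the best factor in Theorem~\ref{th:dim}, or a version of that theorem with noise. We also do not know whether the rate in Theorem~\ref{th:up}(ii) can be attained without unlabeled evaluation images.

\section{Examples}

This work is theoretical, so we evaluate the rates in three settings in place of experiments.

\textbf{One very rare class.} In Corollary~\ref{cor}, suppose that class $1$ is the rarest and $n_1\ge dK$. Then $\Phi=d/n_1$. Charging $d$ parameters to each class would suggest $\frac1K\sum_kd/n_k$, which can be smaller by a factor approaching $K$.

\textbf{Objects of a fixed size.} Suppose that class $k$ occurs in a fraction $\varphi$ of the images, always with the same area. Its two rates are
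\[
\Lambda_k(d_k/n)=\min\Big\{1,\frac{d_k}{n\varphi}\Big\},\qquad
\Psi_k(d_k/n)\asymp\min\Big\{1,\sqrt{\frac{d_k}{n\varphi}}\Big\}.
\]
The effective sample size is the number of images that contain the class, however small its objects are.

\textbf{Objects at many scales.} Let $q_k(v)\propto\max\{v,v_0\}^{-1/\alpha}$ with $1<\alpha<2$. For $v_0\le d_k/n\le1$, both rates have order $(d_k/n)^{1-1/\alpha}$, with constants depending on $\alpha$. A few close-up images dominate the score, and label noise does not change the order.

\section{Conclusion}

We have related the minimax mIoU to the label distribution at two levels. With frequency constraints and no noise, it is governed, up to the logarithmic factors of Theorem~\ref{th:dim}, by how the cubes of the model spread over the labels. With prescribed mask sizes, it is governed by their Lorenz curves, sharply so under the conditions of Theorem~\ref{th:low}. Pixel counts alone do not determine how hard a class is to learn.

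\appendix
\section{Appendix}

\subsection{Leave-one-out prediction}

Consider a list of $N$ items, which will be pixels or images. A \emph{leave-one-out rule} predicts the answer for item $i$ from the unlabeled list and the answers for the other items. To use it as a learner, insert the test item at a uniformly random position among $N-1$ training items. For i.i.d.\ items, the expected test cost is $1/N$ times the expected total cost over the list.

\begin{lemma}\label{lem:block}
Let $F\subseteq\{0,1\}^V$ have VC dimension at most $d$, where the finite set $V$ is partitioned into $N$ blocks. There is a rule that predicts each block from the others and is wrong on at most $d$ blocks of each $f\in F$.
\end{lemma}

\begin{proof}
Assume $d<N$, and let $F'\subseteq F$. On any $d+1$ coordinates some pattern is missing from $F'$. The indicator polynomial of that pattern vanishes on $F'$, which expresses the product of these coordinates by terms of lower degree. Hence $\mathbb R^{F'}$ has a basis of monomials of degree at most $d$.

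The basis monomials that avoid block $V_i$ are linearly independent functions on the restriction $F'|_{V\setminus V_i}$. Each basis monomial avoids at least $N-d$ blocks. Therefore
\[
\sum_i\big|F'|_{V\setminus V_i}\big|\ge(N-d)|F'| .
\]
Join each $f\in F$ to the $N$ queries $(i,f|_{V\setminus V_i})$. By Hall's theorem, we can assign $N-d$ of its queries to each $f$, with no query assigned twice. Answer each assigned query according to its owner, and answer all other queries by zeros.
\end{proof}

Now suppose that every answer has a non-negative \emph{size}, and that an \emph{empty} answer of size $0$ is available. A correct answer costs $0$. A wrong answer costs at most its own size plus the size of the true answer.

\begin{lemma}\label{lem:clip}
Suppose that a leave-one-out rule is wrong on at most $d$ items, $d\ge1$. Replace its answer by the empty one whenever its size exceeds the $d$-th largest true size among the other items. If $d\ge N$, always give the empty answer. For i.i.d.\ items with true size $S$, the expected test cost is at most
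\[
3\sup\{\E[S\,\I(E)]:\ \Pr(E)\le d/N\},
\]
where the event $E$ may use additional randomness.
\end{lemma}

\begin{proof}
The case $d\ge N$ is immediate. Otherwise, let $J$ index the $d$ largest true sizes, with ties broken at random, and let $\Sigma$ be their sum. Each threshold is at most the smallest size in $J$, with equality for items outside $J$. A correct answer outside $J$ is therefore kept.

So at most $2d$ answers are wrong, and their true sizes sum to at most $2\Sigma$. At most $d$ wrong answers are non-empty, and each has size at most $\Sigma/d$. The total cost is at most $3\Sigma$. By symmetry, $\E\Sigma/N=\E[S_1\I(1\in J)]$ and $\Pr(1\in J)=d/N$.
\end{proof}

\textbf{Merging predictions.} Partition the scored labels into groups. Let all labels $k$ in a group have the same weight $\omega_k>0$, and put $\omega_0=0$. At a pixel, each group proposes one of its labels or none. It is correct if it proposes the true label when that label belongs to it, and none otherwise. Output a proposed label of largest weight, or $0$ if there is no proposal. If the truth is $k$ and the output is $l\ne k$, then
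\begin{equation}\label{eq:merge}
\omega_k+\omega_l\le2\times(\text{sum of the weights of the incorrect groups}).
\end{equation}
Indeed, if $l\ne0$, the group of $l$ is incorrect. If $k\ne0$, either the group of $k$ is incorrect, or its proposal was overruled and $\omega_k\le\omega_l$.

\subsection{Cubes through prescribed labels}

\begin{lemma}\label{lem:point}
Let $z_1,\dots,z_D$ be pixels with labels $a_1,\dots,a_D$. Suppose that for every $T\subseteq[D]$ some $f_T\in\cH$ has $\{i:f_T(z_i)\ne a_i\}=T$. Then at least $cD/\log(2K)$ of these pixels form a cube in which the pair at $z_i$ contains $a_i$.
\end{lemma}

\begin{proof}
Put $L=K+1$ and $s=\lfloor D/(4800\log_2(32L))\rfloor$. Any one of the pixels forms a cube of the required kind, so we may assume $s\ge9$. Let $\mu$ be the uniform measure on subsets of $[D]$, and let $H_2$ be the binary entropy.

For a family $\mathcal G$ of subsets, call $i$ \emph{bad} if fewer than a quarter of its members omit $i$. We have $1-H_2(1/4)>1/6$. By subadditivity of entropy, a family with $\mu(\mathcal G)\ge2^{-t}$ has at most $6t$ bad indices.

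Draw $T\sim\mu$ and, independently, a uniform subset $R\subseteq[s]$. Abort if $|T|<D/3$. By Chebyshev's inequality, this has probability at most $9/D\le1/8$. Otherwise draw $i_1,\dots,i_s$ from $T$ without replacement. Given $T$ and any of the other indices, each $i_r$ is uniform over at least $D/4$ values. Define
\[
\mathcal G=\{T':\ f_{T'}(z_{i_r})=f_T(z_{i_r})\text{ for all }r\in R\}.
\]
Abort also if $\mu(\mathcal G)<(8L)^{-s}$. To bound the probability of this event, fix $R$. There are at most $D^{|R|}$ tuples $(i_r)_{r\in R}$, each of probability at most $(4/D)^{|R|}$ given $T$. Each tuple partitions the subsets of $[D]$ into at most $L^{|R|}$ possible families $\mathcal G$. The probability is therefore at most $(4L)^s(8L)^{-s}\le1/8$.

Now go through the $r\notin R$ in order. If $i_r$ is bad for the current $\mathcal G$, call $r$ a \emph{failure}. Otherwise keep only the members of $\mathcal G$ that omit $i_r$. Throughout, $\mu(\mathcal G)\ge(32L)^{-s}$. The current family depends only on $T$, $R$ and the indices already used. So each step fails with conditional probability at most
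\[
\frac{6s\log_2(32L)}{D/4}\le\frac1{200}.
\]
By Markov's inequality, more than $s/50$ failures occur with probability at most $1/4$. Thus with probability at least $1/2$ there is no abort and there are at most $s/50$ failures.

Fix $T$ and $i_1,\dots,i_s$ for which this happens for at least $2^{s-1}$ sets $R$. Put $b_r=f_T(z_{i_r})$, which differs from $a_{i_r}$. Each of these sets $R$ has a failure set $X$ disjoint from it. Since the final family is non-empty, some hypothesis takes the value $b_r$ at $z_{i_r}$ for $r\in R$, and the value $a_{i_r}$ for $r\notin R\cup X$.

There are at most $2^{H_2(1/50)s}\le2^{0.15s}$ possible failure sets. So one set $X$ serves at least $2^{0.85s-1}$ sets $R$. These give distinct patterns in $\prod_{r\notin X}\{a_{i_r},b_r\}$. For $s\ge9$ we have $0.85s-1>0.73s>H_2(1/5)s$. By Sauer's lemma, the patterns shatter more than $s/5$ coordinates, which form the required cube.
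\end{proof}

\subsection{Proof of Theorem~\ref{th:dim}}

We take $C_0$ large enough that all $n_k\ge1$, and hence $K\le n$. If $\fD=0$, all hypotheses coincide and $R_n=0$. Otherwise $K\fD\ge1/n$.

\textbf{Lower bound.} Take a cube that attains \eqref{eq:dim}. Each class $k$ marks $\min\{\deg_k,\lfloor n_k\rfloor\}$ of its edges. Color the labels red or blue, independently and uniformly. Keep an edge marked by $k$ if $k$ is red and its other label is blue, which has probability $1/4$. Let $e_k$ count the kept edges whose red label is $k$. Since $\lfloor n_k\rfloor\ge n_k/2$, some coloring has
\[
e_k\le n_k,\qquad \sum_ke_k/n_k\ge K\fD/8 .
\]

Use images that consist of one pixel. Give probability $1/n$ to the pixel of each kept edge, and probability $\pi_k$ to the anchor of each class $k$. These probabilities sum to at most $1$. Put the remainder on the anchor of the blue label of some kept edge. All frequency constraints hold, and every red class has $p_k\le2\pi_k$.

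Choose the labels of the kept pixels independently and uniformly from their pairs. Each such pixel is absent from the sample with probability $(1-1/n)^n\ge1/4$. In that case the learner is wrong about its membership in the red class with probability $1/2$.

Let $E_k$ be the part of $FP_k+FN_k$ on the $e_k$ kept pixels of a red class $k$. Then $E_k\le\pi_k$ and $\E E_k\ge e_k/(8n)$. Also
\[
1-\IoU_k\ge\frac{E_k}{2\pi_k+E_k}\ge\frac{E_k}{3\pi_k}.
\]
Summing over the classes gives $R_n\ge\fD/192$.

\textbf{Upper bound.} Draw one pixel from each training image in proportion to its weight. This gives an i.i.d.\ sample of labeled pixels. The error probabilities of a pixel classifier under their law equal its expected error areas.

Use $\lfloor n/2\rfloor$ of the pixels to compute empirical frequencies $\hat p_k$. The others, together with the test pixel, form a list $z_1,\dots,z_N$ with $n/2\le N\le n$. Let $G$ be the event that, for all $k$, $p_k/2\le\hat p_k\le2p_k$ and class $k$ occurs at most $2np_k$ times in the list. This event is symmetric in the list. By Chernoff's bound, $\Pr(G^c)\le n^{-2}$ for large $C_0$.

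For $j\ge0$ define
\[
S_j=\{k:\ 2^{-j-1}<\hat p_k\le2^{-j}\},\qquad \nu_j=4n2^{-j},
\]
and give the labels in $S_j$ the weight $2^j$. On $G$, at most $\min\{K,\log_2(4/\pi_{\min})\}$ groups are non-empty. Moreover, every $k\in S_j$ occurs at most $\nu_j$ times in the list, and satisfies $n_k\le\nu_j$ and $1/p_k\le4\cdot2^j$.

Let $F_j$ be the family of binary arrays $(\I(h(z_i)=k))_{i\le N,\,k\in S_j}$, where $h$ ranges over the hypotheses that use each label of $S_j$ at most $\nu_j$ times on the list. On $G$, this family contains the true array. Let $D_j$ be its VC dimension.

A shattered set of entries $(i,k)$ admits the all-ones pattern. So its rows $i$ are distinct, and each column $k$ occurs at most $\nu_j$ times. Apply Lemma~\ref{lem:point} with these columns as the prescribed labels. We obtain a cube in which $e_k\le\nu_j$ pixels have prescribed label $k$, and $\sum_{k\in S_j}e_k\ge cD_j/\log(2K)$. Hence, on $G$,
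\begin{equation}\label{eq:level}
K\fD\ge\sum_{k\in S_j}\min\Big\{1,\frac{e_k}{n_k}\Big\}\ge\sum_{k\in S_j}\frac{e_k}{\nu_j}\ge\frac{c\,2^jD_j}{4n\log(2K)} .
\end{equation}

Apply Lemma~\ref{lem:block} to each $F_j$, with the rows as blocks. Group $j$ is then incorrect on at most $D_j$ rows. Merge the proposals. By \eqref{eq:merge} and \eqref{eq:level}, on $G$ the average over the list of the cost
\[
\sum_kp_k^{-1}\,\I(\text{membership in class }k\text{ is mispredicted})
\]
is at most
\[
\frac8N\sum_j2^jD_j\le C\log(2K)\min\Big\{K,\log_2\frac4{\pi_{\min}}\Big\}K\fD .
\]
This cost never exceeds $2n$, so $G^c$ contributes at most $2/n\le2K\fD$ to its expectation. The result follows from \eqref{eq:lin} and $\pi_{\min}\le1/2$. \qed

\subsection{Proof of Corollary~\ref{cor}}

In view of the lower bound in Theorem~\ref{th:dim}, it suffices to show that $\fD\ge\Phi/6$ and $R_n\le C\Phi$.

Let $(e_k)$ attain $\Phi$, and put $\delta_k=\max\{1,\lceil e_k/d\rceil\}$. Then $\sum_{k\ge1}(\delta_k-1)\le K-1$, so $\delta_0:=2K-\sum_{k\ge1}\delta_k\ge1$. These $K+1$ positive integers sum to $2K$, so they are the degrees of a tree on $\{0,\dots,K\}$.

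For an edge $\{a,b\}$ of this tree, let $u_{ab}\in\mathbb R^5$ be the coefficient vector of $-(x-a)^2(x-b)^2$. Take the pixels $(u_{ab},\mathbf e_i)$, where $\mathbf e_i$ runs over the standard basis of $\mathbb R^{d-5}$. Take the heads $w_k=(1,k,\dots,k^4,v_k)$ with $\|v_k\|_\infty<1/2$. At $(u_{ab},\mathbf e_i)$ the prediction is $a$ or $b$, according to the sign of $v_{a,i}-v_{b,i}$. On a tree these signs can be chosen freely, and separately for each $i$. We obtain a cube with $\deg_k=(d-5)\delta_k\ge e_k/6$. Thus $\fD\ge\Phi/6$.

For the upper bound, sample and split the pixels as in the previous proof. Anchors are answered directly. For the other pixels, use the minimum-norm $w$ such that, at every labeled non-anchor pixel $(z,y)$,
\[
\langle w_y-w_k,z\rangle\ge\I(k<y)\quad\text{for all }k\ne y .
\]
These constraints are feasible by scaling the true heads. By Carath\'eodory's theorem, the solution on the full list has a KKT certificate with at most $D=d(K+1)$ constraints. Removing a pixel that is not involved in the certificate leaves the solution unchanged. So there are at most $D$ leave-one-out mistakes.

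Condition on $p_k/2\le\hat p_k\le2p_k$ for all $k$. This fails with probability at most $n^{-2}\le\Phi$. Apply Lemma~\ref{lem:clip} with size $1/\hat p_k$ for label $k$ and with $0$ as the empty answer. By \eqref{eq:lin},
\[
\E[1-\mIoU]\le\frac{12}K\max\Big\{\sum_k\frac{x_k}{p_k}:\ 0\le x_k\le p_k,\ \sum_kx_k\le\frac DN\Big\}.
\]
Here $x_k/p_k\le\min\{1,nx_k/n_k\}$ and $\sum_knx_k\le4dK$. The right side is therefore at most $48\Phi$. \qed

\subsection{Proof of Theorem~\ref{th:up}}

(i) Fix $k$. Apply Lemma~\ref{lem:block} to the class-$k$ masks that $\cH$ induces on a list of $n+1$ images, with the images as blocks. At most $d_k$ whole masks are mispredicted. Now apply Lemma~\ref{lem:clip}, where the size of a mask is its area and the cost is the area of the symmetric difference. The expected test cost is at most $3p_k\Lambda_k(d_k/n)$.

Merge the $K$ masks pixel by pixel, using singleton groups with weights $1/p_k$. This needs only the ordering of the weights. Inequalities \eqref{eq:merge} and \eqref{eq:lin} give the claim.

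(ii) We drop the index $k$ and assume $u=d/n<1$, since otherwise the claim is trivial. Let $T(h)=TP_k(h)$, which is the mean of $\hat T(h)$. Split
\[
A=A\,\I(U\le u)+A\,\I(U>u).
\]
The first part contributes at most $2p\Lambda(u)$ to $\E\sup_h|\hat T-T|$. The second part is a fixed envelope multiplied by a VC class of indicators. For such a class with envelope $W$, the expected uniform deviation is at most $C(d\,\E W^2/n)^{1/2}$ \cite[Theorems 2.6.4 and 2.14.1]{vw}. Hence
\[
\E\sup_h|\hat T(h)-T(h)|\le Cp\Psi(u).
\]
The same bound holds for $\E|\hat p-p|$.

Let $T'(h)$ and $p'$ be the mean true-positive area and the mean true area in the evaluation images. Given those images and their masks, $T'$ is the conditional expectation of a click estimate. By Jensen's inequality and $m\ge n$, the quantities $T'$ and $p'$ obey the same bounds. So
\[
\Delta=\sup_h|\hat T-T|+\sup_h|T'-T|+|\hat p-p|+|p'-p|
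\]
satisfies $\E\Delta\le Cp\Psi(u)$.

Put $v=\hat p+B-t$ and $v'=p'+B-T'$, and note that $B$ is the same in both. Since $T'\le B$, we have $|t-T'|\le|\hat T-T'|$. If $\Delta\le p/2$, then $v,v'\ge p/2$ and
\[
\Big|\frac tv-\frac{T'}{v'}\Big|\le\frac{|t-T'|+|v-v'|}{v}\le\frac{4\Delta}p .
\]
If $\Delta>p/2$, the bound $4\Delta/p$ holds because both ratios lie in $[0,1]$. This proves the uniform estimate.

The regret is at most twice the mean uniform deviation plus $1/n$. Finally, $\Psi_k(d_k/n)\ge\Lambda_k(1/n)\ge1/n$. \qed

\subsection{Proof of Theorem~\ref{th:low}}

Draw the areas from the given law, together with the variables $U_k$. Each class receives its own part of the image, of area at most $2A_k$, made from its own cube pixels. The rest of the image is filled with a cube pixel whose label is fixed to $0$. The unknown signs introduced below are independent and uniform, and a single $h_\sigma\in\cH$ realizes the choices for all classes. We may therefore analyze one class and drop its index.

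Reserve two pixels $z^+$ and $z^-$, which $h_\sigma$ labels positive and negative. Form $r=\min\{n,\lfloor(e-2)/2\rfloor\}$ further pairs $(z_j,z_j')$. In pair $j$, the only positive pixel of $h_\sigma$ is $z_j$ if $\sigma_j=1$, and $z_j'$ if $\sigma_j=-1$. Put $u=r/n$. Then $u\ge\frac15\min\{1,e/n\}$, so concavity and \eqref{eq:lor} give
\[
\Lambda(e/n)\le5\Lambda(u),\qquad\Psi(e/n)\le5\Psi(u).
\]

\textbf{Realizable construction.} If $U\le u$, show pair $j=\lceil nU\rceil$, giving weight $A$ to each of its pixels. Otherwise show $z^+$ with weight $A$. Label by $h_\sigma$.

Each pair is unseen with probability at least $1/4$. On an image with an unseen pair, the error area has mean $A$ over the sign. So the population error area $E$ on the pairs satisfies $\E E\ge p\Lambda(u)/4$ and $E\le2p$. Since $1-\IoU\ge E/(p+E)$,
\begin{equation}\label{eq:real}
\E[1-\IoU]\ge\Lambda(u)/12 .
\end{equation}
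This proves the first claim.

\textbf{Noisy construction.} Let $s=p^{-1}(\int_u^1q^2)^{1/2}$, so that $\Psi(u)=\Lambda(u)+\sqrt u\,s$. If $\sqrt u\,s\le\Lambda(u)$, use the realizable construction for this class. Then \eqref{eq:real} gives regret at least $\Psi(u)/24$. Otherwise define
\[
\delta=\frac{\sqrt u\,A}{4ps}\,\I(U>u),\qquad
\gamma=\frac{\E[A\delta]}p=\frac{\sqrt u\,s}4 .
\]
On $\{U>u\}$ we have $uA/p\le\Lambda(u)<\sqrt u\,s$, so $\delta\le1/4$. Also $\E\delta^2=u/16$.

Choose $j\in[r]$ uniformly and independently. Show $z^+,z_j,z_j',z^-$, each with weight $A/2$. The first is positive. Exactly one of the other three is positive, with respective probabilities
\[
\frac{1+\sigma_j\delta}3,\qquad\frac{1-\sigma_j\delta}3,\qquad\frac13 .
\]
The true area is exactly $A$.

For a segmenter with expected predicted area $B$,
\[
\IoU-\frac12=\frac{3\,TP-B-p}{2(p+FP)} .
\]
Let $g(\cdot)$ be the probability that the segmenter marks a given pixel of the current image as positive. Summing over the pixels gives
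\[
3\,TP-B-p\le\E\Big[\frac A2\sigma_j\delta\,\big(g(z_j)-g(z_j')\big)\Big]=\frac{p\gamma}{2r}\sum_j\sigma_jx_j ,
\]
where the expectation is over a fresh image and each $x_j\in[-1,1]$ depends only on the segmenter. For $h_\sigma$ there is equality, with $x_j=\sigma_j$, and $FP\le p/3$. Thus
\[
\IoU(h_\sigma)\ge\frac12+\frac{3\gamma}{16}.
\]

Changing only $\sigma_j$ changes the law of the training data by a KL divergence of at most
\[
\frac nr\,\E\Big[\frac{2\delta}3\log\frac{1+\delta}{1-\delta}\Big]\le\frac{2\,\E\delta^2}u=\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\E(\sigma_jx_j)_+\le\Pr(\sigma_jx_j>0)\le5/8$. The learner therefore has
\[
\E[\IoU]\le\frac12+\frac\gamma4\cdot\frac58=\frac12+\frac{5\gamma}{32}.
\]
Its regret for this class is at least $\gamma/32\ge\Psi(u)/256$.

Average over the classes and fix a worst choice of signs. In both constructions the law of the unlabeled images does not depend on the signs, so knowing it does not help. \qed

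\subsection{Proof of Proposition~\ref{prop}}

Let $\mathcal Z=\{0,1,2,\dots\}$ and $h_v(z)=\I(z\notin\{0,v\})$ for $v\ge1$. This class has VC dimension $1$. Choose $v$ uniformly from $[L]$, where $L=3n+4$.

An image has two pixels. The first is uniform on $[L]\setminus\{v\}$ and has weight $p$. The second has weight $1-p$, and it equals $v$ with probability $p$ and $0$ otherwise.

With probability at least $1/2$, the pixel $v$ is absent from the sample. It is then uniform over the unseen points of $[L]$, of which there are at least $L-n$. If $g$ labels at least half of these points positive, then with conditional probability at least $1/2$ we have $FP\ge p(1-p)\ge p/2$. Otherwise
\[
FN\ge p\,\frac{(L-n)/2-1}{L-1}\ge\frac p3 .
\]
Either bound gives $\IoU\le2/3$. Hence $\E[1-\IoU]\ge1/12$ for some $v$. \qed

\end{document}
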